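# The Order of Legal Mergings between a Bayesian Network and Its Essential Graph

Claude

*Autonomous unpublished manuscript*

Studený showed that repeated *legal merging* of components turns a Bayesian network into its essential graph, whichever mergings are chosen. This paper determines all the possible choices. Every network carries an explicit partial order whose down-sets correspond to the reachable graphs and whose linear extensions correspond to the runs of the merging algorithm. The orders which occur are characterized. Three counting problems then turn out to differ sharply. The graphs reachable from a given network can be counted in polynomial time. Counting the runs is #P-complete under Turing reductions, but admits a randomized approximation scheme. Unless P = NP, the number of all chain graphs without flags equivalent to a network with $n$ nodes cannot be approximated in polynomial time within a factor $2^{n^{1-\varepsilon}}$, for any fixed $\varepsilon>0$.

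*Keywords:* Chain graph; essential graph; legal merging; linear extension; approximate counting.

## 1. Introduction

An equivalence class of Bayesian networks is usually represented by its essential graph [1]. Studený [14] and, independently, Roverato [13] identified this graph as the largest one among the equivalent chain graphs without flags. It can be found by the *blind algorithm* of [14], which legally merges two components for as long as this is possible.

The end of this process is thus known. The question studied here is what can happen on the way: which mergings have to wait for which, and how much freedom is left?

The answer is that the mergings can be labelled by nodes so that all runs from a given network use the same labels, subject only to one fixed partial order. This order is constructed in Section 3, and the orders which arise are characterized in Section 4. Section 5 deals with counting reachable graphs and runs. Section 6 concerns the whole class of graphs on which the algorithm operates. The Bayesian networks in this class can be counted in polynomial time [17], and so can the graphs above any one of them. Nevertheless, even a very rough estimate of the size of the class is NP-hard to obtain.

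## 2. Basic concepts

### 2.1. *Graphical concepts*

Graphs have a finite non-empty node set $N$. Two nodes are joined by at most one edge, which is a line $a - b$ or an arrow $a\to b$. In the latter case $a$ is a *parent* of $b$ and $b$ is a *child* of $a$. The set of parents of $b$ in $H$ is $pa_H(b)$.

A *chain graph* has no semi-directed cycle, that is, no cycle which contains an arrow and follows all its arrows forwards. Its *components* are the maximal sets connected by lines. A set is *complete* if its nodes are pairwise joined by lines. A *Bayesian network* is a chain graph without lines. For distinct non-adjacent nodes $a,b$, the configuration $a\to c\leftarrow b$ is an *immorality* and $a\to c - b$ is a *flag*.

Given a Bayesian network $G$, let $\mathcal H(G)$ consist of the chain graphs without flags which have the same underlying undirected graph and the same immoralities as $G$. By Lemma 2 in [14], these are the chain graphs without flags equivalent to $G$. The Bayesian networks among them form the class $\mathcal G$. We write $H\le H'$ if $H'$ is obtained from $H$ by replacing some arrows, possibly none, by lines.

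### 2.2. *Legal merging*

In a chain graph $H$ without flags, all nodes of a component $C$ have the same parent set, denoted by $pa_H(C)$ (Proposition 1 in [14]). Suppose that components $C_u$ and $C_l$ satisfy

- (M1) $pa_H(C_l)\cap C_u$ is non-empty and complete,
- (M2) $pa_H(C_l)\setminus C_u=pa_H(C_u)$.

Their *legal merging* replaces the arrows from $C_u$ to $C_l$ by lines. Two results of [14] will be used.

- A legal merging in a graph from $\mathcal H(G)$ gives a graph from $\mathcal H(G)$ in which $C_u\cup C_l$ is a component (Theorem 1 there).
- The essential graph $G^*$ is the largest graph in $\mathcal H(G)$, and the only one which admits no legal merging (Theorem 2 and Corollary 4 there).

A *run* from $H\in\mathcal H(G)$ is a sequence of graphs leading from $H$ to $G^*$ by legal mergings. We put $[G,G^*]=\{H\in\mathcal H(G);\ G\le H\}$.

### 2.3. *Partial orders*

A *down-set* of a finite poset $(Q,\preceq)$ is a subset which contains ${\downarrow}b=\{a;\ a\preceq b\}$ whenever it contains $b$. The down-sets form a distributive lattice under inclusion. A *linear extension* is a listing of $Q$ all of whose initial segments are down-sets. The number of linear extensions is $\mathrm{ext}(Q)$.

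## 3. The merging order

Fix a Bayesian network $G$ and an ordering of its nodes in which parents precede their children.

**Definition 1.** A parent $a$ of $b$ is its *principal parent* if $pa_G(b)\setminus\{a\}\subseteq pa_G(a)$. It is unique if it exists, and is denoted by $\pi(b)$. The nodes in $pa_G(\pi(b))\setminus pa_G(b)$ are said to be *lost at* $b$. For $H\in[G,G^*]$, put

$$I(H)=\{b\in N;\ pa_G(b)\text{ meets the component of }H\text{ containing }b\}.$$

In such a graph $H$, the edges within components are lines and all other edges are directed as in $G$. Hence, for every component $C$ of $H$,

$$pa_G(b)\setminus C=pa_H(C)\qquad\text{for all } b\in C. \tag{1}$$

**Lemma 1.** *Let $C$ be a component of $H\in[G,G^*]$.*

(i) *Every $b\in C\cap I(H)$ has a principal parent, and $\pi(b)\in C$.*

(ii) *If $a,b\in C$ and $a\to b$ in $G$, then $a=\pi^k(b)$ for some $k\ge1$, where $b,\pi(b),\dots,\pi^{k-1}(b)\in C\cap I(H)$.*

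(iii) *Exactly one node of $C$ lies outside $I(H)$.*

**Proof.** Since $G$ and $H$ have the same immoralities, $G$ has none inside $C$. Thus the nodes of $pa_G(b)\cap C$ are pairwise adjacent. Let $a$ be the last of them. The others are parents of $a$, and so are the nodes of $pa_G(b)\setminus C$, by (1). This proves (i).

In (ii), either $a=\pi(b)$ or $a\to\pi(b)$ in $G$. The claim follows by induction on the position of $b$.

For (iii), start at a node of $C$ and apply $\pi$ as long as the current node is in $I(H)$. This ends in $C\setminus I(H)$. By (ii), adjacent starting nodes give the same end. As $C$ is connected, all starting nodes do. □

Consequently, the components of $H$ are the trees of the forest on $N$ with arrows $\pi(b)\to b$, $b\in I(H)$. It follows that $H\le H'$ iff $I(H)\subseteq I(H')$, for $H,H'\in[G,G^*]$. Moreover, $H$ has $|N|-|I(H)|$ components.

If $b\in I(H)$ and $a$ is lost at $b$, then $a$ lies in the component of $b$, by (1). Applying (ii) to $a\to\pi(b)$ gives

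$$a=\pi^k(b)\ \text{ for some }k\ge2,\qquad \pi(b),\dots,\pi^{k-1}(b)\in I(H). \tag{2}$$

The case $H=G^*$ justifies the next definition.

**Definition 2.** Put $P(G)=I(G^*)$. For $b\in P(G)$, let $\kappa(b)$ be the largest $k$ such that $\pi^k(b)$ is lost at $b$, with $\kappa(b)=1$ if no node is lost. The *merging order* is the partial order on $P(G)$ generated by

$$\pi^i(b)\prec b,\qquad 1\le i<\kappa(b).$$

These relations have no cycle, since they agree with the fixed ordering of nodes.

**Theorem 1.** *The mapping $H\mapsto I(H)$ is an order isomorphism of $[G,G^*]$ onto the lattice of down-sets of $P(G)$. Legal mergings correspond exactly to additions of one element. In particular, $[G,G^*]$ is the set of graphs reachable from $G$, and the runs from $G$ correspond bijectively to the linear extensions of $P(G)$.*

**Proof.** I. *Every $I(H)$ is a down-set.*

We have $I(H)\subseteq P(G)$ because $H\le G^*$. The claim then follows from (2).

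II. *If $b\in P(G)\setminus I(H)$ and $I(H)\cup\{b\}$ is a down-set, then a legal merging in $H$ gives a graph $H'$ with $I(H')=I(H)\cup\{b\}$.*

Let $C_u$ and $C_l$ be the components of $H$ containing $\pi(b)$ and $b$. Since $b\notin I(H)$, they are distinct and $pa_H(C_l)=pa_G(b)$.

The set $C_u\cup\{b\}$ lies in one component of $G^*$, so $G$ has no immorality inside it. Hence the nodes of $pa_G(b)\cap C_u$, which include $\pi(b)$, are pairwise adjacent. They are joined by lines in $H$, which gives (M1).

By assumption, $\pi^i(b)\in I(H)$ for $1\le i<\kappa(b)$. Therefore $C_u$ contains $\pi(b),\dots,\pi^{\kappa(b)}(b)$, and thus every node lost at $b$. The sets $pa_G(b)$ and $pa_G(\pi(b))$ differ only in $\pi(b)$ and the lost nodes. By (1),

$$pa_H(C_l)\setminus C_u=pa_G(\pi(b))\setminus C_u=pa_H(C_u),$$

which is (M2). The merged graph $H'$ has one component fewer than $H$, and $I(H')$ contains $I(H)\cup\{b\}$. So these two sets are equal.

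III. *Conclusion.*

Every down-set can be built from $I(G)=\emptyset$ by adding one element at a time through down-sets. By Step II the mapping is onto. It was seen above to be an order embedding. Finally, every legal merging lowers the number of components by one, so it adds exactly one element to $I(H)$. □

**Example 1.** Let $G$ have the arrows $a\to b$, $a\to c$, $b\to c$, $b\to d$, $c\to d$ and $b\to e$. Its essential graph is undirected, and $P(G)=\{b,c,d,e\}$. Nothing is lost at $b$ or $c$, while $a=\pi^3(d)=\pi^2(e)$ is lost at $d$ and at $e$. The relations are $b\prec d$, $c\prec d$ and $b\prec e$. There are eight reachable graphs and five runs.

The theorem also covers runs which do not start at a Bayesian network.

**Corollary 1.** *Every $H\in\mathcal H(G)$ lies above some $G'\in\mathcal G$. Consequently, every interval of $\mathcal H(G)$ is a distributive lattice, and*

$$|\mathcal G|\le|\mathcal H(G)|\le 2^{|N|-1}|\mathcal G|.$$

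**Proof.** Obtain $G'$ by directing the lines of $H$ as in $G$. A directed cycle in $G'$ would lie in one component of $H$, and so would be a cycle in $G$. A new immorality would come from a flag of $H$, or from two lines of $H$ which form an immorality in $G$. Neither exists, so $G'\in\mathcal G$. Now apply Theorem 1 to $G'$, noting that $|P(G')|\le|N|-1$. □

**Remark 1.** It is known that comparable graphs in $\mathcal H(G)$ are linked by legal mergings; see [13,15]. Within a component of $G^*$, the mapping $\pi$ is the usual elimination tree [11]. Comparing a node with its last parent is also the basis of Chickering's algorithm [4], and the minimal elements of $P(G)$ are the heads of his *covered* arrows. To my knowledge, the merging order itself has not been described before. The *guided algorithm* of [14] is the run which lists $P(G)$ according to the fixed ordering of nodes.

## 4. Characterization of merging orders

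A rooted forest will be described by the mapping $q$ which sends each non-root node to the next node towards its root.

**Definition 3.** A finite poset $Q$ is a *path order* if there is a rooted forest on $Q$ such that every set ${\downarrow}b$ has the form $\{b,q(b),\dots,q^{l}(b)\}$, with $l\ge0$ depending on $b$.

**Theorem 2.** *A finite poset is isomorphic to the merging order of a Bayesian network iff it is a path order. Given a path order and its forest, such a network, without immoralities, can be constructed in polynomial time.*

**Proof.** I. *Every merging order is a path order.*

Use the forest induced by $\pi$ on $P(G)$. The set ${\downarrow}b$ is the union of $\{b\}$ and the sets ${\downarrow}\pi^i(b)$, $1\le i<\kappa(b)$. By induction, these are paths towards the root starting at consecutive nodes. Their union is such a path starting at $b$.

II. *Construction of a network from a path order $(Q,\preceq)$.*

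Add a node $o$ and put $q(b)=o$ for all roots $b$. For $b\in Q$, let $R(b)=\{b,q(b),q^2(b),\dots\}\cap Q$, and let $S(b)$ be the set of $\preceq$-maximal elements of $R(b)$. With $S(o)=\emptyset$, we have

$$S(b)=\{b\}\cup\{w\in S(q(b));\ w\not\prec b\}.$$

Define $G$ over $Q\cup\{o\}$ by $pa_G(b)=\{q(w);\ w\in S(b)\}$. It is acyclic, because its arrows lead away from $o$ in the tree.

The displayed formula shows that $\pi(b)=q(b)$. As $q$ is injective on $R(b)$, the nodes lost at $b$ are exactly the nodes $q(w)$ with

$$w\in S(q(b)),\qquad w\prec b. \tag{3}$$

By induction on the distance from $o$, the parents of each node are pairwise adjacent. Thus $G$ has no immoralities, and $G^*$ is its underlying graph. This graph is connected, so $P(G)=Q$ as a set.

III. *The merging order $\preceq_G$ equals $\preceq$.*

In a generating relation $a\prec_G b$, the node $a$ lies on the forest path from $q(b)$ to some $w$ satisfying (3). Since ${\downarrow}b$ is a path containing $w$, we get $a\prec b$.

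Conversely, let $a\prec b$. Then $a\in R(q(b))$, so $a\preceq w$ for some $w\in S(q(b))$. This $w$ lies on the forest path from $q(b)$ to $a$, whence $w\prec b$. Thus (3) holds and $w\prec_G b$. By induction on the distance from $o$, we also have $a\preceq_G w$. Hence $a\prec_G b$. □

**Remark 2.** Not every poset of height two is a path order. Take three minimal elements and put a new element above each pair of them. Each pair would have to be an edge of the forest, giving a triangle.

## 5. Counting reachable graphs and runs

**Proposition 1.** *The number of graphs reachable from a Bayesian network $G$ by legal mergings can be computed in polynomial time.*

**Proof.** The blind algorithm gives $G^*$, and hence $P(G)$, $\pi$ and $\kappa$, in polynomial time. It remains to count the down-sets $I$.

Let $f(b,j)$ count the admissible choices of $I$ on the subtree rooted at $b$, given that the sequence $\pi(b),\pi^2(b),\dots$ begins with exactly $j$ members of $I$. Then

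$$f(b,j)=\prod_c f(c,0)+\begin{cases}\prod_c f(c,j+1)&\text{if } j\ge\kappa(b)-1,\\ 0&\text{otherwise,}\end{cases}$$

where $c$ ranges over the elements of $P(G)$ with $\pi(c)=b$. The two terms correspond to $b\notin I$ and $b\in I$. The answer is the product of $f(b,0)$ over the roots of the forest on $P(G)$. The recursion takes $O(|N|^2)$ operations on integers not exceeding $2^{|N|}$. □

Counting linear extensions is #P-complete for general posets [3], and even for posets of height two [5]. In view of Remark 2, these results do not settle the case of runs. The proof below borrows from Brightwell and Winkler [3] the idea of building one poset for each of several primes.

**Theorem 3.** *Counting the runs from a Bayesian network is #P-complete under polynomial-time Turing reductions, even for networks without immoralities. For arbitrary networks, the problem has a fully polynomial randomized approximation scheme.*

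**Proof.** Membership in #P is clear. The last claim follows from Theorem 1, because the number of linear extensions of a poset has such a scheme [7].

For hardness, we reduce from counting perfect matchings in a bipartite graph, which is #P-complete [16]. Let the graph have sides $\{1,\dots,k\}$ and $\{k+1,\dots,n\}$, where $n=2k$, edge set $E$, and no isolated vertices. Edges are written $ij$ with $i<j$. Let $\nu$ be the number of perfect matchings.

I. *The number $\nu$ is determined by one coefficient of a polynomial.*

Put

$$\Phi(m_1,\dots,m_n)=\prod_{ij\in E}m_j\,(6m_i-3m_i^2-m_j^2).$$

Let $\alpha^*_i=2$ for $i\le k$, and $\alpha^*_j=3\deg(j)-2$ for $j>k$. The monomial $m^{\alpha^*}$ has total degree $3|E|$. To obtain it, one must therefore choose $-3m_i^2$ or $-m_j^2$ in every bracket. The exponents are correct iff the edges with the first choice form a perfect matching. So its coefficient is $(-1)^{|E|}3^k\nu$.

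II. *Construction of a path order.*

Put $M=3|E|+1$, take a prime $p>Mn$, and let $\beta_i=p-M-\alpha_i^*$, which is positive. The minimal elements of the poset $Q$ are $x_1,\dots,x_n$ and $y_{ij}$, $ij\in E$. Its other elements are maximal and will be called *caps*. There are

- $M-1$ caps above $\{x_i\}$, for each $i$,
- $\beta_i$ caps above $\{x_1,\dots,x_i\}$, for each $i$,
- one cap above $\{y_{ij},x_1,\dots,x_i\}$ and one above $\{y_{ij},x_1,\dots,x_j\}$, for each $ij\in E$.

Put $q(x_i)=x_{i+1}$ for $i<n$ and $q(y_{ij})=x_1$, and let $q$ send each cap to the first listed element below it. This forest shows that $Q$ is a path order. By Theorems 1 and 2, $\mathrm{ext}(Q)$ is the number of runs from a network without immoralities, which can be constructed in time polynomial in $p$.

III. *An integral formula for $\mathrm{ext}(Q)$.*

Give the elements of $Q$ independent uniform values in $[0,1]$. The probability that the values reverse the order is $\mathrm{ext}(Q)/|Q|!$. Given the values of the minimal elements, each cap contributes to this probability a factor equal to the least value below it.

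Let $u_i$ be the value of $x_i$ and put $m_i=\min(u_1,\dots,u_i)$. For $i<j$ we have $m_i\ge m_j$, and so

$$\int_0^1\min(y,m_i)\min(y,m_j)\,dy=\tfrac16\,m_j(6m_i-3m_i^2-m_j^2).$$

Therefore

$$6^{|E|}\,\frac{\mathrm{ext}(Q)}{|Q|!}=\int_{[0,1]^n}\Phi(m)\prod_{i=1}^n m_i^{\beta_i}u_i^{M-1}\,du. \tag{4}$$

IV. *Reduction modulo $p$ isolates the coefficient from Step I.*

Consider one monomial $m^\alpha$ of $\Phi$. Divide the cube according to the order of the coordinates. Each region is given by a chain $W_1\subset\dots\subset W_n$, where $W_l$ indexes the $l$ smallest coordinates. On this region, $m_i$ is one of the coordinates indexed by $W_l$ iff $i\ge\min W_l$. Integrating from the smallest coordinate upwards gives

$$\int_{[0,1]^n}\prod_i m_i^{\alpha_i+\beta_i}u_i^{M-1}\,du=\sum_{W_1\subset\dots\subset W_n}\ \prod_{l=1}^n\frac1{h(W_l)}, \tag{5}$$

where $h(W)=M|W|+\sum_{i\ge\min W}(\alpha_i+\beta_i)$.

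For $s=\min W$, put $\delta=n-s+1-|W|$ and $D_s=\sum_{i\ge s}(\alpha_i-\alpha_i^*)$. Then

$$h(W)=p(n-s+1)-M\delta+D_s,\qquad 0\le\delta<n,\quad |D_s|<M.$$

Since $|D_s-M\delta|<p$, the prime $p$ divides $h(W)$ iff $\delta=0$ and $D_s=0$. In that case $W=\{s,\dots,n\}$ and $h(W)=p|W|$.

We now work with rational numbers whose reduced denominators are prime to $p$. The number $p/h(W)$ equals $1/|W|$ in the case just described, and is $0$ modulo $p$ otherwise. After multiplication by $p^n$, a term of (5) is thus non-zero modulo $p$ only if $W_l=\{n-l+1,\dots,n\}$ for all $l$ and all $D_s$ vanish. The latter means $\alpha=\alpha^*$, and the term is then $1/n!$. By (4) and Step I,

$$n!\,p^n\,6^{|E|}\,\frac{\mathrm{ext}(Q)}{|Q|!}\equiv(-1)^{|E|}3^k\nu\pmod p .$$

Hence one count of runs gives $\nu$ modulo $p$. The first $k$ primes above $Mn$ are polynomially bounded, and their product exceeds $k!\ge\nu$. The Chinese remainder theorem recovers $\nu$. □

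## 6. The size of the whole class

By [17], $|\mathcal G|$ is computable in polynomial time. Corollary 1 therefore gives a polynomial-time estimate of $|\mathcal H(G)|$ within a factor $2^{|N|}$. The power of $|N|$ in this exponent cannot be lowered.

**Theorem 4.** *Let $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm approximates $|\mathcal H(G)|$ within a factor $2^{|N|^{1-\varepsilon}}$. This holds even for networks without immoralities whose underlying graph is split, that is, whose nodes can be divided into a clique and an independent set.*

The proof uses the following networks. Let $\mathcal S$ be a collection of non-empty subsets of a finite set $K$, with multiplicities $\mu(S)\ge1$. Join all pairs in $K$ by arrows, acyclically. For each $S\in\mathcal S$, add $\mu(S)$ nodes with parent set $S$, called the *copies* of $S$. The resulting network $G$ has no immoralities, and its underlying graph is split.

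A set $S$ *fits* an ordered partition $\omega$ of $K$ if no element of $K\setminus S$ lies in an earlier block than an element of $S$. The definition immediately gives the following observation.

(∗) *If two sets fit $\omega$ and neither contains the other, then their symmetric difference lies in one block.*

Let $w(\omega)$ be the total multiplicity of the sets in $\mathcal S$ which fit $\omega$, and put $Z=\sum_\omega2^{w(\omega)}$.

**Lemma 2.** *For these networks, $Z\le|\mathcal H(G)|\le|N|^{2|\mathcal S|}Z$.*

**Proof.** A chain graph in which all nodes are adjacent amounts to an ordered partition of its nodes. So every $H\in\mathcal H(G)$ induces an ordered partition $\omega$ of $K$. We fix $\omega$ and count the graphs $H$ which induce it.

Let $y$ be a copy of $S$, and let $B$ be the last block meeting $S$. If $y$ has no child, the absence of semi-directed cycles leaves two options. Either all its edges point to it, and we call it a *sink*, or it has lines to $S\cap B$ and arrows from $S\setminus B$, and we call it *attached* to $B$.

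For the lower bound, attach any selection of copies of fitting sets and make all other copies sinks. This gives a chain graph, with the attached copies added to their blocks and the sinks placed last. All parents lie in $K$, so there is no immorality. Every node of an enlarged block has as parents exactly the nodes of $K$ in earlier blocks, so there is no flag. We obtain $2^{w(\omega)}$ graphs.

For the upper bound, suppose first that $S$ does not fit. Then some $a\in K\setminus S$ has arrows to all of $S\cap B$. As there are no flags or immoralities, every node of $S\cap B$ has an arrow to $y$. Hence $y$ is a sink.

Now let $S$ fit, and write $\mu=\mu(S)$. At most one copy of $S$ has a child. Indeed, $y\to s$ and $y'\to s'$ for distinct copies would force $s\to y'$ and $s'\to y$, contradicting acyclicity. The edges at a copy are determined by its position relative to the blocks, for which there are at most $2|K|+1$ options. So the copies of $S$ have at most $2^\mu+\mu(2|K|+1)2^{\mu-1}\le|N|^22^\mu$ configurations. □

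By (∗), incomparable sets can both fit only if their symmetric difference is kept in one block. When that difference is large, very few ordered partitions do so. The reduction uses this loss to make choices mutually exclusive.

**Proof of Theorem 4.** The following problem is NP-complete [12]: given triples in a set $V$, can $V$ be two-coloured so that every triple contains both colours? Put $k=|V|$. List each triple twice, as $t_1=t_2,\ \dots,\ t_{m-1}=t_m$.

I. *Construction.*

Fix an integer $c\ge\max(21,3/\varepsilon)$, and put

$$r=(48mk)^c,\qquad g=6mkr,\qquad \lambda=\lceil\log_2(24m)\rceil,\qquad R=7\lambda g.$$

Since $2^{21\lambda}\le(48m)^{21}\le g$, we have $2^{3R}\le g^g$.

The set $K$ consists of disjoint *groups* $X_{j,o}$ of size $g$, for $1\le j\le m$ and $o\in t_j$, and of further elements $e_{j,v}$, for $1\le j<m$ and $v\in V$. Thus $|K|\le4mg$. Write $X_j=\bigcup_oX_{j,o}$ and $E_j=\{e_{j,v};\ v\in V\}$. The undefined symbols $e_{0,v}$ and $e_{m,v}$ are to be omitted wherever they occur.

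The collection $\mathcal S$ has $m$ *layers*. For each $o\in t_j$, layer $j$ contains

- the *primary* set $S_{j,o}=\bigcup_{i<j}(X_i\cup E_i)\cup X_{j,o}$, of multiplicity $R$,
- the *secondary* sets $S_{j,o,v}=(S_{j,o}\setminus\{e_{j-1,v}\})\cup\{e_{j,v}\}$ for $v\in V\setminus\{o\}$, each of multiplicity $d_jr$.

Here $d_1=d_m=1$, and $d_j=2$ otherwise. We have $|\mathcal S|=3mk$, and the secondary multiplicities sum to at most $g$.

A choice of $o_j\in t_j$ for all $j$ divides the groups into *gaps*

$$Y_0=X_{1,o_1},\qquad Y_j=(X_j\setminus X_{j,o_j})\cup X_{j+1,o_{j+1}}\ \ (0<j<m),\qquad Y_m=X_m\setminus X_{m,o_m}.$$

The set $S_{j,o_j}$ contains $Y_0,\dots,Y_{j-1}$ and is disjoint from the other gaps. Let $F(s)$ be the number of ordered partitions of an $s$-element set, and put

$$\Pi=\prod_{j=0}^mF(|Y_j|)=F(g)F(3g)^{m-1}F(2g),\qquad T=\Pi\cdot2^{mR+k(m-1)r}.$$

The network and the number $T$ can be computed in polynomial time.

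II. *If the required colouring exists, then $Z\ge T$.*

Let $V_j$ be the first colour class for odd $j$ and the second for even $j$. Choose $o_j\in t_j\setminus V_j$ and put $B_j=\{e_{j-1,v},e_{j,v};\ v\in V_j\}$. The sets $B_j$ partition $E_1\cup\dots\cup E_{m-1}$. In the sequence

$$Y_0,\ B_1,\ Y_1,\ \dots,\ B_m,\ Y_m,$$

replace each gap by an arbitrary ordered partition of it. This gives $\Pi$ ordered partitions of $K$.

Each of the sets $S_{j,o_j}$ and $S_{j,o_j,v}$, $v\in V_j$, consists of everything before $B_j$ and a subset of $B_j$. So all of them fit. The numbers $d_j$ sum to $m-1$ over either parity class. Hence $w(\omega)\ge mR+k(m-1)r$ for all these partitions.

III. *An upper bound for the partitions of one type.*

Given any $\omega$, classify the layers as follows.

- Layer $j$ is *tied* if two of its groups lie together in one block. Select such a pair, and let $o_j$ index the third group.
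- Otherwise, by (∗), all fitting sets of the layer have the same index $o$. If a primary set fits, the layer is *regular* and $o_j$ is this index.
- In the remaining case the layer is *void*, and $o_j$ is a fixed element of $t_j$.

These data form the *type* of $\omega$. There are at most $7^m$ types. Fix one with $u$ non-regular layers, of which $\tau$ are tied. Call $Y_j$ *clean* if those of the layers $j$ and $j+1$ which exist are regular. The other gaps have $\ell\le6gu$ elements in total.

If $Y_i$ and $Y_j$ are clean and $i<j$, then no element of $Y_j$ precedes an element of $Y_i$, since $S_{i+1,o_{i+1}}$ fits. The restriction of $\omega$ to the union of the clean gaps is therefore determined by its restrictions to each of them, and by whether successive clean gaps share a block. This leaves at most $2^m\prod_{Y_j\text{ clean}}F(|Y_j|)$ options. As $F(s)\ge s!\ge(g/3)^s$ for $s\ge g$, this number is at most $2^m\Pi(3/g)^\ell$.

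Insert the remaining elements, at most $\ell+mk$ of them, one at a time. Each has at most $2|K|\le8mg$ possible positions. For a tied layer $j$, the set $X_j\setminus X_{j,o_j}$ lies in a gap which is not clean, and $2g-1\ge g$ of its elements have forced positions. So the number of partitions of this type is at most

$$2^m\Pi\,(3/g)^\ell(8mg)^{\ell+mk-\tau g}\le 2^m(8mg)^{mk}\,\Pi\cdot2^{6\lambda gu}g^{-\tau g}.$$

The fitting primary sets have total multiplicity at most $(m-u)R+3\tau R$. Let $w'$ be the largest total multiplicity of fitting secondary sets among partitions of this type. Using $R=7\lambda g$ and $2^{3R}\le g^g$, we see that the type contributes to $Z$ at most

$$2^m(8mg)^{mk}\,\Pi\cdot2^{mR+w'-gu}. \tag{6}$$

IV. *If the required colouring does not exist, then $w'-gu\le k(m-1)r-r$ for every type which occurs.*

For $u\ge1$ this follows from $w'\le g$. Let $u=0$, take $\omega$ of the given type, and put

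$$J_v=\{j;\ v\ne o_j\text{ and }S_{j,o_j,v}\text{ fits }\omega\}.$$

Suppose that $j,j+1\in J_v$. Of the two corresponding secondary sets, the first contains $e_{j,v}$ and misses $Y_j$, while the second contains $Y_j$ and misses $e_{j,v}$. By (∗), $Y_j$ lies in one block. Then layer $j$ is tied, contrary to $u=0$.

Thus $J_v$ is an independent set of the path $1,\dots,m$, and $\sum_{j\in J_v}d_j$ is the number of edges of the path which it covers. This is at most $m-1$, with equality only if $J_v$ is the set of all odd indices or the set of all even indices.

If equality held for all $v$, we could colour each $v$ by the parity of $J_v$. Since $j\notin J_{o_j}$, the elements $o_{2i-1}$ and $o_{2i}$ of the triple $t_{2i-1}=t_{2i}$ would get different colours, for every $i$. This is excluded. Hence $\sum_v\sum_{j\in J_v}d_j\le k(m-1)-1$, which proves the claim.

V. *An approximation distinguishes the two cases.*

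If the colouring exists, then $|\mathcal H(G)|\ge T$ by Lemma 2 and Step II. If it does not, Lemma 2, (6) and Step IV give

$$|\mathcal H(G)|\le14^m(8mg)^{mk}|N|^{6mk}\,2^{-r}\,T.$$

Moreover,

$$|N|\le4mg+3mR+g\le26\lambda mg\le(48mk)^3r\le r^{1+\varepsilon}.$$

As $mk\to\infty$, the upper bound is therefore $2^{-r+o(r)}T$, and $|N|^{1-\varepsilon}\le r^{1-\varepsilon^2}=o(r)$. For all sufficiently large instances, an estimate within a factor $2^{|N|^{1-\varepsilon}}$ exceeds $2^{-r/2}T$ iff the colouring exists. □

**Remark 3.** Making the solutions of an NP-complete problem dominate a count by replication is a standard idea, going back at least to [9]. On split graphs, exact counting has recently been shown to be #P-complete for perfect elimination orderings [2] and for $P_3$-convex sets [6]. Exact counting of equivalent Bayesian networks is #P-hard when some arrows are prescribed [17]. These results concern other objects. In Theorem 4 no arrows are prescribed, and the hardness extends to approximation.

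## 7. Conclusions

The freedom of the blind algorithm is described completely by one partial order, which can be read from the starting network and its essential graph. The possible orders are exactly the path orders. Their down-sets are easy to count, whereas their linear extensions are hard to count exactly but can be counted approximately. Through Theorem 1, samplers for linear extensions [8,10] also generate random runs.

The class $\mathcal H(G)$ is the union of the distributive lattices $[G',G^*]$ for $G'\in\mathcal G$. Both the number of these lattices and the size of any one of them are computable in polynomial time. Theorem 4 shows that, unless P = NP, the size of their union cannot be estimated in polynomial time within any factor $2^{|N|^{1-\varepsilon}}$.
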